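\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.8,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\WPI}{WPI}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

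\begin{document}

\title[Flat-convex optimization without a uniform LSI]{Flat-convex optimization on the Wasserstein space without a uniform log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global convergence rates for Wasserstein descent methods on entropy-regularized flat-convex functionals are usually derived from a logarithmic Sobolev inequality (LSI) that holds uniformly over all linearizations of the objective. Its constant can be exponentially bad in the inverse temperature even when the minimizer is benign. We remove this hypothesis for functionals with bounded flat derivatives. Annealed noisy gradient descent with finitely many particles reaches the minimizer in polynomial time as soon as the minimizers along the annealing path satisfy a weak Poincar\'e inequality with polynomial constants. If each particle also carries a temperature label, then isoperimetry is needed only at the start of the path, and a polynomial bound on the Wasserstein action of the path is enough. The main tool is an Efron--Stein inequality for the particle Gibbs measure, valid at every temperature and for every reference measure. It implies that the relaxation of the particle system from a warm start is characterized by the isoperimetry of one measure, the mean-field minimizer. For interpolating two-layer networks the resulting cost is polynomial in the inverse temperature, whereas the dynamics without annealing can take exponential time.
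\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be a flat-convex function of a probability measure on $\R^d$, let $\rho\propto e^{-U}$ be a reference measure and let $\sigma>0$. This paper concerns the cost of computing
\begin{equation}\label{eq:problem}
\mu^*_\sigma=\argmin_{\mu}F^\sigma(\mu),\qquad F^\sigma(\mu)\coloneqq F(\mu)+\sigma\KL(\mu|\rho).
\end{equation}
The standard example is the training of a wide two-layer neural network \cite{HRSS}. Since \cite{NWS,Chizat}, the global convergence theory of Wasserstein descent methods for \eqref{eq:problem} has rested on the \emph{uniform LSI}. This is the assumption that all the proximal Gibbs measures
\[
\Phi_\sigma[\mu]\propto\exp\Big(-\frac1\sigma\frac{\delta F}{\delta\mu}(\mu,\cdot)\Big)\rho
\]
satisfy an LSI with one constant. Under this assumption Lascu, Majka, \v Si\v ska and Szpruch \cite{LMSS} proved that three proximal schemes of Jordan--Kinderlehrer--Otto (JKO) type converge linearly without geodesic convexity.

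The uniform LSI constrains a large family of measures, most of which have little to do with the solution. Its constant can be exponentially small in $1/\sigma$ while that of $\mu^*_\sigma$ is of order one. We prove that it can be replaced by a condition on a single curve of minimizers. In the weakest form of this condition, the minimizer $\mu^*_\sigma$ may have exponentially many modes, separated by exponentially narrow bottlenecks.

\subsection{Annealed particle schemes}\label{sec:schemes}
Let $(G_t)_{t\in[0,1]}$ be a path of flat-convex functionals such that $G_0$ is affine and $G_1=F/\sigma$ up to a constant. We normalize by $G_t(\delta_0)=0$ and put
\[
\mu_t\coloneqq\argmin_\mu\{G_t(\mu)+\KL(\mu|\rho)\}.
\]
Then $\mu_0$ is an explicit Gibbs measure, which we assume can be sampled, and $\mu_1=\mu^*_\sigma$. The main example is the \emph{cooling path} $G_t=t(F-F(\delta_0))/\sigma$, for which $\mu_0=\rho$ and $\mu_t=\mu^*_{\sigma/t}$.

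The \emph{annealed scheme} is ordinary noisy gradient descent along the path. Draw $X^1,\dots,X^N$ independently from $\mu_0$. For $t=1/m,2/m,\dots,1$ in turn, iterate
\begin{equation}\label{eq:ngd}
X^i\leftarrow X^i-\tau\big(\nabla_\mu G_t(\hat\mu_X)(X^i)+\nabla U(X^i)\big)+\sqrt{2\tau}\,\xi^i,\qquad 1\le i\le N,
\end{equation}
for a total time $T$. Here $\hat\mu_X$ is the empirical measure, $\nabla_\mu G=\nabla\frac{\delta G}{\delta\mu}$, and the $\xi^i$ are fresh standard Gaussian vectors.

In the \emph{tempered scheme} each particle also carries a label $K^i\in\{1,\dots,n\}$. Fix $a>0$. For a probability measure $\Pi$ on $\R^d\times\{1,\dots,n\}$, set
\[
\Pi_k\coloneqq n\Pi(\cdot\times\{k\}),\qquad w_k\coloneqq\Pi_k(\R^d),\qquad \bar\Pi_k\coloneqq\frac{\Pi_k+a\delta_0}{w_k+a},
\]
and for $\theta\in[0,1]$ define
\begin{equation}\label{eq:lift}
H_\theta(\Pi)\coloneqq\frac1n\sum_{k=1}^n\Big[(w_k+a)\,G_{\theta k/n}(\bar\Pi_k)+4\beta\theta(w_k-1)^2\Big].
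\end{equation}
The constant $\beta$ is of order $1/\sigma$ and is defined in Section \ref{sec:prelim}. The pairs $(X^i,K^i)$ start independently, with law $\mu_0$ for the position and the uniform law for the label. For $\theta=1/m,\dots,1$ in turn, the system runs for time $T$ as follows, where $\Pi$ is the current empirical measure of the pairs.
\begin{itemize}
\item A particle with label $k$ follows \eqref{eq:ngd} with $\nabla_\mu G_{\theta k/n}(\bar\Pi_k)$ in place of $\nabla_\mu G_t(\hat\mu_X)$.
\item Each particle has a Poisson clock of rate one. When it rings, the label of that particle is redrawn with probabilities proportional to $e^{-NH_\theta(\Pi)}$, everything else being held fixed.
\end{itemize}
In both schemes a step is shortened when necessary, so as to land on the rings and on the end of the stage. By the \emph{cost} we mean the number of evaluations of $\nabla U$, and of $G_t$ or $\nabla_\mu G_t$ at measures with at most $N+1$ atoms. Neither scheme requires knowledge of the measures $\mu_t$, $t>0$, or of their normalizing constants.

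\subsection{Connection to the Wasserstein gradient flow}
For the gradient flow of $F^\sigma$ and for its JKO discretizations, it is easy to see why a path should help. The proof of \cite[Theorem 3.4]{LMSS} uses the LSI for $\Phi_\sigma[\mu]$ only when $\mu$ is an iterate. Suppose that $F^\sigma(\mu)-F^\sigma(\mu^*_\sigma)\le2\sigma/\beta^2$. The entropy sandwich lemma of \cite{NWS,Chizat} and Pinsker's inequality put $\mu$ within $1/\beta$ of $\mu^*_\sigma$ in total variation. Then $\Phi_\sigma[\mu]$ is within a factor $e$ of $\mu^*_\sigma$ and inherits its LSI. Replacing $tF$ by $(t+\beta^{-3})F$ changes the energy gap by at most $\sigma/\beta^2$. A descent scheme that halves the gap after each such change therefore needs an LSI only along the path.

This argument goes no further. It needs an LSI for every $\mu_t$, which excludes multimodal solutions. It also concerns measures and not particles. The Gibbs measure of the particles charges every metastable configuration, and its spectral gap can be exponentially small although every $\mu_t$ is benign (Remark \ref{rem:gap}).

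We use flat convexity in another way. Given all the other particles, two particles interact through a kernel of size $1/N$. Convexity says that this kernel is repulsive to leading order, so their \emph{positive} correlation is only of size $1/N^2$. This is small enough for the variance of a symmetric function to tensorize almost as it does under a product measure. What remains is a one-particle problem, in a field that is close to that of the minimizer with overwhelming probability.

\subsection{Our contribution}
\begin{itemize}
\item Theorem \ref{thm:ES} is an Efron--Stein inequality for the particle Gibbs measure, with constant $1+O(\beta^2/N)$. It assumes nothing about the reference measure.
\item Theorem \ref{thm:transfer} shows that the particle system satisfies a weak Poincar\'e inequality if and only if the mean-field minimizer does, with explicit constants in both directions.
\item Theorem \ref{thm:anneal} bounds the cost of the annealed scheme by a polynomial in $d$, $1/\sigma$, the inverse accuracy and the weak Poincar\'e constants of the $\mu_t$.
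\item Theorem \ref{thm:temper} does the same for the tempered scheme, assuming an inequality only for the time averages of the path. By Corollary \ref{cor:action}, a bound on the Wasserstein action of the path suffices.
\item Section \ref{sec:nn} verifies these hypotheses for classes of two-layer networks, and proves an exponential separation from the dynamics at fixed temperature.
\end{itemize}

\subsection{Related works}
The finite-particle guarantees for \eqref{eq:problem} in \cite{CRW,SWN,Kook,Nitanda}, and the functional inequalities uniform in $N$ in \cite{SWang,CNZ}, use the uniform LSI or perturbative bounds that imply it. Chizat \cite{Chizat} proved convergence of the annealed mean-field dynamics with logarithmic cooling. Rates that depend only on the minimizer are known for the mean-field equation near equilibrium \cite{WMC,WC}. Local non-linear LSIs and their consequences for metastable particle systems are studied in \cite{MR,Monmarche}. Birth--death flows and entropic fictitious play converge without an LSI at the level of measures \cite{LMS,EFP}; see \cite{LLM} for a particle approximation of the former. We know of no earlier global polynomial bound, for general flat-convex $F$ and finitely many particles, whose hypothesis involves only a curve of minimizers.

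For linear $F$ the intermediate potentials are known in advance, and much more is understood. Guo, Tao and Chen \cite{GTC} bounded the cost of annealed Langevin Monte Carlo by the action of the path. Annealing under weak Poincar\'e inequalities was developed in \cite{HMRW}, see also \cite{HJLWZ}, and our Lemma \ref{lem:anneal} follows that pattern. Temperature labels go back to simulated tempering \cite{MP}, which was analysed for mixtures in \cite{GLR}. The penalty in \eqref{eq:lift} plays the role of a flat-histogram bias \cite{WL}.

Theorem \ref{thm:ES} is proved by squaring a generator and estimating pairs of coordinates. This is the method of \cite{BCDP} and of the trickling-down theorem \cite{Oppenheim}. The fact that a one-sided spectral bound suffices for unordered configurations is also central in \cite{ALOV}. The closest mean-field argument is Wang's Poincar\'e inequality \cite{SWang}, which combines flat convexity with uniform isoperimetry of the conditional laws. The first part of Lemma \ref{lem:chaos} is essentially due to Nitanda \cite{Nitanda}.

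\section{Preliminaries and assumptions}\label{sec:prelim}

\subsection{Notation}
Let $E$ be a Polish space with a reference probability measure $\rho$. For a signed measure $\xi$ of mass zero, let $\|\xi\|\coloneqq\sup_A|\xi(A)|$. Thus $\|\mu-\nu\|$ is the total variation distance. With $\osc f\coloneqq\sup f-\inf f$ we have $|\int f\,\dd\xi|\le\|\xi\|\osc f$. For $G:\cP(E)\to\R$ we write $g_\mu\coloneqq\frac{\delta G}{\delta\mu}(\mu,\cdot)$. We denote by $D^jG(\mu)[\xi_1,\dots,\xi_j]$ the integral of the $j$-th flat derivative against $\xi_1\otimes\dots\otimes\xi_j$. The letter $C$ stands for absolute constants.

\begin{definition}[Regular functionals and paths]\label{def:regular}
Let $\beta\ge1$. A functional $G$ is \emph{$\beta$-regular} if it is flat-convex, has bounded continuous flat derivatives of orders $j=1,2,3$, and
\[
|D^jG(\mu)[\xi_1,\dots,\xi_j]|\le\beta\|\xi_1\|\cdots\|\xi_j\|
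\]
for all $\mu$ and all $\xi_i$ of mass zero. A path $(G_t)_{t\in[0,1]}$ is \emph{$\beta$-regular} if each $G_t$ is $\beta$-regular, $G_0$ is affine, and
\[
\osc\Big(\frac{\delta G_t}{\delta\mu}(\mu,\cdot)-\frac{\delta G_s}{\delta\mu}(\mu,\cdot)\Big)\le\beta|t-s|\quad\text{for all }\mu,s,t.
\]
\end{definition}

For a $\beta$-regular $G$, let $\pi$ be the minimizer of $G+\KL(\cdot|\rho)$, which exists by Lemma \ref{lem:stability}. The \emph{particle Gibbs measure} on $E^N$ is
\[
M^N(\dd z)\propto e^{-NG(\hat\mu_z)}\rho^{\otimes N}(\dd z),\qquad\hat\mu_z\coloneqq\frac1N\sum_{i=1}^N\delta_{z_i}.
\]
We write $\nu_i$ for the conditional law of $z_i$ under $M^N$ given the other coordinates. Quantities such as $\Var_{\nu_i}f$ are computed in the variable $z_i$.

Except in Theorem \ref{thm:ES}, the state space is $E=\R^d\times\{1,\dots,n\}$. Its reference measure, still denoted by $\rho$, is the product of the one on $\R^d$ with the uniform law. We put
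\[
\cE_\nu(f)\coloneqq\int|\nabla_xf|^2\dd\nu+\inf_{c:\R^d\to\R}\int\big(f(x,k)-c(x)\big)^2\dd\nu,\qquad
\cE^N(f)\coloneqq\sum_{i=1}^N\int\cE_{\nu_i}(f)\,\dd M^N.
\]
The infimum is the mean conditional variance of $f$ given $x$. It vanishes when $n=1$, in which case we identify $E$ with $\R^d$.

\begin{definition}[Weak Poincar\'e inequality; \cite{RW}]
A measure $\nu$ on $E$ satisfies $\WPI(\alpha,\delta)$ if
\[
\Var_\nu f\le\alpha\,\cE_\nu(f)+\delta(\osc f)^2
\]
for all bounded $f\in H^1_{\rm loc}$. We say that $M^N$ satisfies $\WPI(\alpha,\delta)$ if the same holds, with $\cE^N$, for all such $f$ that are symmetric in the particles.
\end{definition}

For $\delta=0$ this is the Poincar\'e inequality with constant $\alpha$. The measures to which we apply the definition have positive continuous densities, so it suffices to consider smooth $f$. Both $\Var_\nu f$ and $\cE_\nu(f)$ are monotone and homogeneous in $\nu$. This gives the comparison principle of \cite{HS}:
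\begin{equation}\label{eq:compare}
\nu\le b\nu',\quad\nu'\le b'\nu,\quad\nu'\text{ satisfies }\WPI(\alpha,\delta)\quad\Longrightarrow\quad\nu\text{ satisfies }\WPI(bb'\alpha,b\delta).
\end{equation}

\begin{assumption}[Regularity of the path]\label{ass:path}
The path $(G_t)$ of Section \ref{sec:schemes} is $\beta$-regular.
\end{assumption}

\begin{assumption}[Lipschitz gradients]\label{ass:lip}
We have $\rho\in\cP_2(\R^d)$. For some $L\ge1$, the map $\nabla U$ is $L$-Lipschitz and
\[
|\nabla_\mu G_t(\mu)(x)-\nabla_\mu G_t(\mu')(x')|\le L\big(|x-x'|+\mathcal W_2(\mu,\mu')\big)
\]
for all $t\in[0,1]$, $x,x'\in\R^d$ and $\mu,\mu'\in\cP_2(\R^d)$.
\end{assumption}

The potential $U$ need not be convex. A function $g$ with $L$-Lipschitz gradient satisfies $|\nabla g|^2\le2L\osc g$, so the two assumptions imply
\begin{equation}\label{eq:gradbound}
|\nabla_\mu G_t(\mu)(x)|^2\le2L\beta.
\end{equation}

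\begin{remark}[Comparison with the uniform LSI]\label{rem:paths}
If $F/\sigma$ is $\beta$-regular, then so is the cooling path. So is the path
\[
G_t(\mu)=\frac{F((1-t)\delta_0+t\mu)-F(\delta_0)}{t\sigma},
\]
extended to $t=0$ by continuity. Both paths inherit Assumption \ref{ass:lip} from $F/\sigma$. On the second one, $\mu_t=\Phi_\sigma[(1-t)\delta_0+t\mu_t]$. The uniform LSI therefore implies the hypothesis of Theorem \ref{thm:anneal} below, with $\delta=0$.
\end{remark}

\section{Main results}

The argument has four steps, and each gives one theorem.
\begin{enumerate}
\item Flat convexity makes the variance under $M^N$ tensorize.
\item The conditional laws $\nu_i$ are usually close to $\pi$, so inequalities pass between $\pi$ and $M^N$.
\item Annealing supplies the warm starts that a weak Poincar\'e inequality requires.
\item Adding labels gives another flat-convex problem, whose minimizer is comparable to a time average of the path. The first three steps apply to it.
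\end{enumerate}

\begin{theorem}[Efron--Stein inequality]\label{thm:ES}
Let $\rho$ be any probability measure on a Polish space, let $G$ be $\beta$-regular and let $N>12\beta^2$. Then every symmetric $f\in L^2(M^N)$ satisfies
\begin{equation}\label{eq:ES}
\Var_{M^N}f\le\Big(1-\frac{12\beta^2}N\Big)^{-1}\sum_{i=1}^N\int\Var_{\nu_i}f\,\dd M^N.
\end{equation}
If $f(z)=\sum_i\psi(z_i)$ with $\psi$ bounded, then also
\begin{equation}\label{eq:ESreverse}
\sum_{i=1}^N\int\Var_{\nu_i}f\,\dd M^N\le(1+4\beta)\Var_{M^N}f.
\end{equation}
\end{theorem}

The interaction may be arbitrarily strong, and the constant in \eqref{eq:ES} still tends to its value for independent particles. Equivalently, the chain that redraws a random particle from its conditional law relaxes on symmetric functions in $(1+o(1))N$ updates, at every temperature. In this sense flat convexity gives linear convergence without any isoperimetry. Convexity cannot be dropped, as the low-temperature Curie--Weiss model shows. The proof is in Section \ref{sec:ES}.

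\begin{theorem}[The minimizer determines the relaxation of the particles]\label{thm:transfer}
Let $G$ be $\beta$-regular on $E=\R^d\times\{1,\dots,n\}$, with minimizer $\pi$.
\begin{enumerate}
\item Let $\eta\in(0,1]$ and $N\ge24\beta^2/\eta^2$. If $\pi$ satisfies $\WPI(\alpha,\delta)$, then $M^N$ satisfies
\[
\WPI\big(e^{2\eta}\alpha,\ 8N(\delta+q)\big),\qquad q\coloneqq\exp\Big(\beta-\frac{\eta^2N}{2\beta^2}\Big).
\]
\item Let $N\ge24\beta^3$. If $M^N$ satisfies $\WPI(\alpha,\delta)$, then $\pi$ satisfies $\WPI(45\beta\alpha,15\beta N\delta)$.
\end{enumerate}
\end{theorem}

Suppose that $\pi$ has a spectral gap. Then, from an exchangeable warm start, the particle diffusion converges at a rate asymptotically no worse than this gap, down to an error exponentially small in $N$; see \eqref{eq:decay}. The term $q$ cannot be removed (Remark \ref{rem:gap}). The proof is in Section \ref{sec:transfer}.

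For an accuracy $\varepsilon\in(0,1/3]$ and a constant $\alpha\ge1$, we use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
N=\Big\lceil\frac{C_0\beta^3}{\varepsilon^2}\log\frac1\varepsilon\Big\rceil,\qquad m=\lceil\beta N\rceil,\qquad\delta=\frac{\varepsilon^2}{C_0Nm^2},\\
T=C_0\alpha\log\frac m\varepsilon,\qquad\tau=\frac{\varepsilon^2}{C_0L^2dNm^2T},
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Polynomial cost of the annealed scheme]\label{thm:anneal}
Let Assumptions \ref{ass:path} and \ref{ass:lip} hold, and choose the parameters by \eqref{eq:params}. Suppose that $\mu_t$ satisfies $\WPI(\alpha,\delta)$ for all $t\in(0,1]$. Then the output of the annealed scheme satisfies
\[
\|\Law(X^1)-\mu^*_\sigma\|\le\varepsilon,\qquad\PP\big(|F(\hat\mu_X)-F(\mu^*_\sigma)|>\sigma\varepsilon\big)\le\varepsilon.
\]
The cost is at most $\alpha^2L^2d\,(\beta/\varepsilon)^C$.
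\end{theorem}

No isoperimetry is assumed for $\Phi_\sigma[\mu]$ away from the path. Since $\delta$ is only polynomially small, the $\mu_t$ may also have arbitrarily deep spurious wells of negligible mass. The next theorem allows deep wells of substantial mass. Put
\[
\bar\mu_\theta\coloneqq\frac1\theta\int_0^\theta\mu_t\,\dd t,\qquad\theta\in(0,1].
\]

\begin{theorem}[Polynomial cost of the tempered scheme]\label{thm:temper}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{ass:path} and \ref{ass:lip} hold, and let $\varepsilon\in(0,1/3]$ and $\alpha\ge1$. Suppose that $\bar\mu_\theta$ satisfies $\WPI(\alpha,(\varepsilon/\beta)^C)$ for all $\theta\in(0,1]$. Then, with the parameters given in Section \ref{sec:temper}, the output of the tempered scheme satisfies
\[
\PP(K^1=n)\ge\frac1{12\beta^2},\qquad\|\Law(X^1\mid K^1=n)-\mu^*_\sigma\|\le\varepsilon.
\]
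The expected cost is at most $\alpha^2d\,(L\beta/\varepsilon)^C$.
\end{theorem}

The averages $\bar\mu_\theta$ can be far better connected than the measures $\mu_t$. What matters is whether mass can be carried from $\mu_0$ to the rest of the path without crowding any region.

\begin{proposition}[A transport criterion]\label{prop:curves}
Let Assumption \ref{ass:path} hold and let $\mu_0$ satisfy $\WPI(\alpha_0,0)$. Let $(Z_s)_{s\in[0,1]}$ be a random absolutely continuous curve with $Z_1\sim\bar\mu_\theta$. Suppose that there is an event $\Omega$ of probability at least $1-\delta$ such that
\[
\int_0^1|\dot Z_s|^2\dd s\le\cA\ \text{ on }\Omega,\qquad\PP(Z_0\in\cdot\,,\Omega)\le\Gamma\mu_0,\qquad\int_0^1\PP(Z_s\in\cdot\,,\Omega)\,\dd s\le\Gamma\bar\mu_\theta.
\]
Then $\bar\mu_\theta$ satisfies $\WPI\big(2\Gamma(\cA+6\beta^2\alpha_0),\delta\big)$.
\end{proposition}

This also gives a sense in which the hypothesis of Theorem \ref{thm:temper} is necessary. Consider any method that samples $\bar\mu_\theta$ by moving, copying and killing particles. Suppose that the intensity measure of its initial population is at most $\Gamma\mu_0$, and that its time-averaged intensity is at most $\Gamma\bar\mu_\theta$. If the ancestral line of its output has action at most $\cA$ with probability $1-\delta$, then this line is a curve as in Proposition \ref{prop:curves}. So whenever such a method works with polynomial $\Gamma$ and $\cA$, the tempered scheme has polynomial cost too.

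Recall that the \emph{action} of a curve $(\nu_t)$ in $\cP_2(\R^d)$ is $\int_0^1|\dot\nu_t|^2\dd t$, where $|\dot\nu_t|$ is its speed in $\mathcal W_2$.

\begin{corollary}[Polynomial cost without isoperimetry]\label{cor:action}
Let Assumptions \ref{ass:path} and \ref{ass:lip} hold and let $\mu_0$ satisfy $\WPI(\alpha_0,0)$. In each of the following cases the tempered scheme achieves the conclusion of Theorem \ref{thm:temper}, at an expected cost polynomial in $d,L,\beta,\alpha_0,1/\varepsilon$ and the constants $\cA,\Gamma$ that appear.
\begin{enumerate}
\item The path $(\mu_t)$ has action at most $\cA$.
\item We have $\Gamma^{-1}\nu_t\le\mu_t\le\Gamma\nu_t$ for a countable mixture $\nu_t=\sum_jc_j(t)\nu^j_t$. Each curve $\nu^j$ has action at most $\cA$, and the measurable weights satisfy $c_j(t)\le\Gamma c_j(s)$ for $s\le t$.
\item We have $\mu_t\le\Gamma\mu_0$ for all $t$.
\end{enumerate}
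\end{corollary}

Case (3) covers the cooling path of every problem in fixed dimension with standard Gaussian $\rho$ and $\mathbb Z^d$-periodic flat derivative. Indeed, by \eqref{eq:gradbound} the flat derivative of $G_t$ is within $1$ of its minimum on a ball of radius $(2L\beta)^{-1/2}$ centred in $[0,1]^d$. Hence $\Gamma\le C_d(L\beta)^{d/2}$, and the cost is polynomial in $1/\sigma$ whatever the energy barriers.

Two limitations should be noted. The bounds in Definition \ref{def:regular} exclude the unbounded activations considered in \cite{LMSS}. Also, our polynomials have large degree and we have not tried to lower it. When the uniform LSI holds with a good constant, the bounds of \cite{Kook} are better.

\section{Two-layer mean-field neural networks}\label{sec:nn}

Let $\rho$ be the standard Gaussian measure. Let $\varphi\in C^2(\R)$ have bounded first and second derivatives and satisfy $|\varphi|\le1$. Given unit vectors $\omega_1,\dots,\omega_p\in\R^d$ and targets $y_j\in[-1,1]$, put
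\[
\phi_j(x)\coloneqq\varphi(\langle x,\omega_j\rangle),\qquad F(\mu)\coloneqq\frac1{2p}\sum_{j=1}^p\Big(y_j-\int\phi_j\,\dd\mu\Big)^2.
\]
The cooling path satisfies Assumptions \ref{ass:path} and \ref{ass:lip} with $\beta=\max(1,4/\sigma)$ and $L=C_\varphi\beta$. By Lemma \ref{lem:stability},
\begin{equation}\label{eq:nnpath}
\mu_t\propto e^{\langle u(t),\phi\rangle}\rho,\qquad u(t)=\frac t{p\sigma}\Big(y-\int\phi\,\dd\mu_t\Big),
\end{equation}
and $u$ is continuous in $t$. We first show that the path does not degenerate at low temperature if the data can be interpolated.

\begin{proposition}\label{prop:nn}
\begin{enumerate}
\item If $y$ is an interior point of the convex hull of $\phi(\R^d)$, then the Poincar\'e constant of $\mu^*_\sigma$ is bounded uniformly in $\sigma>0$.
\item Let $I$ be a compact subinterval of $(\inf\varphi,\sup\varphi)$. There are $c_0>0$ and $\alpha<\infty$, depending only on $\varphi$ and $I$, with the following property. If $y_j\in I$ and $\sum_{k\ne j}|\langle\omega_j,\omega_k\rangle|\le c_0$ for all $j$, then $\mu^*_\sigma$ satisfies $\WPI(\alpha,0)$ for all $\sigma,p,d$.
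\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose finitely many points whose images under $\phi$ contain $y$ in the interior of their convex hull. Replace each point by $\rho$ conditioned on a small ball around it, and take mixtures. This gives $r>0$ and $D<\infty$ such that every point within $r$ of $y$ equals $\int\phi\,\dd\nu$ for some $\nu$ with $\KL(\nu|\rho)\le D$. The measure $\mu_t$ maximizes $\langle u,\int\phi\,\dd\nu\rangle-\KL(\nu|\rho)$, where $u=u(t)$. Comparison with the point $y+ru/|u|$ gives
\[
r|u|-D\le\Big\langle u,\int\phi\,\dd\mu_t-y\Big\rangle\le0.
\]
Thus $|u|\le D/r$, and \eqref{eq:compare} applies.

(2) Let $\Psi(u,b,v)$ be the mean of $\varphi$ under the probability measure proportional to $e^{u\varphi}\mathcal N(b,v)$. Choose $u_*>0$ with $\Psi(u_*,0,1)>\max I$ and $\Psi(-u_*,0,1)<\min I$. Below, $C_1,C_2,c_1$ depend only on $\varphi$ and $u_*$.

For $c_0\le1/10$, the inverse Gram matrix of the $\omega_j$ is $\mathrm{Id}+J$, where the absolute row sums of $J$ are at most $2c_0$. Put $h_j=\langle x,\omega_j\rangle$. Under $\mu_t$, the law of $h_j$ given the other $h_k$ is proportional to $e^{u_j\varphi}\mathcal N(b_j,v_j)$, with
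\[
v_j=(1+J_{jj})^{-1},\qquad b_j=-v_j\sum_{k\ne j}J_{jk}h_k.
\]
Suppose that $\max_j|u_j|\le u_*$. Then $\EE|h_j-b_j|\le C_1$ and $\EE|b_j|\le3c_0\max_k\EE|h_k|$. Hence $\max_k\EE|h_k|\le2C_1$ and $\EE|b_j|\le6c_0C_1$. The function $\Psi$ is Lipschitz in $(b,v)\in\R\times[1/2,2]$, uniformly in $|u|\le u_*$. Therefore
\[
\Big|\int\phi_j\,\dd\mu_t-\Psi(u_j,0,1)\Big|\le C_2c_0.
\]
For small $c_0$, the equality $u_j=u_*$ would give $\int\phi_j\,\dd\mu_t>y_j$, which contradicts \eqref{eq:nnpath}. The equality $u_j=-u_*$ is excluded in the same way. Since $u(0)=0$ and $u$ is continuous, $\max_j|u_j(t)|<u_*$ for all $t$.

By \cite{HS}, each conditional law satisfies an LSI with rate $c_1>0$. The Otto--Reznikoff criterion \cite[Theorem 1]{OR} states that the joint law then satisfies an LSI with rate $c>0$ if the matrix with diagonal entries $c_1$ and off-diagonal entries $-|J_{jk}|$ is at least $c\,\mathrm{Id}$. This holds with $c=c_1/2$ once $c_0\le c_1/4$. Finally, $x$ is a $2$-Lipschitz function of $h$ and of an independent standard Gaussian vector orthogonal to all the $\omega_j$. The Poincar\'e inequality follows.
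\end{proof}

By Theorem \ref{thm:anneal}, the annealed scheme has cost polynomial in $1/\sigma$ and $1/\varepsilon$ in case (1). In case (2) the cost is also polynomial in $d$, uniformly in $p$. Independent uniform inputs satisfy the condition in (2) with high probability when $d\gg p^2\log p$. For comparison, the Holley--Stroock bound on the uniform LSI constant is exponential in $1/\sigma$. The next result shows that, without annealing, this exponential is real.

\begin{proposition}\label{prop:slow}
Let $d=p=1$, $\omega_1=1$ and $y_1=1/2$. Suppose that $\sup\varphi=1$, that $\varphi\le0$ on $(-\infty,3]$, and that $\varphi'=-1$ on $[2,3]$. Then Proposition \ref{prop:nn} applies and $F(\mu^*_\sigma)=O(\sigma^2)$. Consider the diffusion at fixed temperature,
\[
\dd X^i_s=-\big(\sigma^{-1}\nabla_\mu F(\hat\mu_{X_s})(X^i_s)+X^i_s\big)\dd s+\sqrt2\,\dd B^i_s,\qquad X_0\sim\rho^{\otimes N}.
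\]
For all sufficiently small $\sigma$ and every $N$, with probability at least $1/2$,
\[
F(\hat\mu_{X_s})\ge\frac1{32}\quad\text{for all }s\le e^{1/(8\sigma)}.
\]
\end{proposition}

\begin{proof}
We have $\inf\varphi<y_1<\sup\varphi$, so $u$ is bounded and $F(\mu^*_\sigma)=\sigma^2u(1)^2/2=O(\sigma^2)$. Let $\zeta_i$ be the first time at which $X^i\ge3$. Let $\zeta$ be the first time by which more than $N/4$ of the $\zeta_i$ have occurred. Before $\zeta$, the residual $1/2-\int\varphi\,\dd\hat\mu_{X_s}$ is at least $1/4$. Hence $F(\hat\mu_{X_s})\ge1/32$, and the drift on $[2,3]$ is at most $-\lambda$, where $\lambda=1/(4\sigma)$. Put
\[
\psi(x)\coloneqq\frac{e^{\lambda(x-2)_+}-1-\lambda(x-2)_+}{e^\lambda-1-\lambda}.
\]
This function is $C^1$ and non-decreasing, vanishes on $(-\infty,2]$, and has $\psi(3)=1$. On $(2,3)$ it satisfies $\psi''-\lambda\psi'=\lambda^2/(e^\lambda-1-\lambda)$. It\^o's formula up to time $\zeta_i\wedge\zeta\wedge S$ gives
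\[
\PP(\zeta_i\le\zeta\wedge S)\le\rho((2,\infty))+\frac{S\lambda^2}{e^\lambda-1-\lambda}.
\]
For $S=e^{\lambda/2}$ and small $\sigma$ the right-hand side is at most $1/8$. On $\{\zeta\le S\}$, more than $N/4$ of these events occur. Markov's inequality gives $\PP(\zeta\le S)\le1/2$.
\end{proof}

\begin{remark}\label{rem:gap}
In this example, let $N\ge C\beta^3$ and suppose that $M^N$ satisfies $\WPI(\alpha,0)$. Since $\rho^{\otimes N}\le e^{\beta N}M^N$, the law of $X_s$ is within $1/10$ of $M^N$ at time $s=C\alpha\beta N$. For small $\sigma$, \eqref{eq:energyconc} shows that $M^N$ gives probability at most $1/10$ to $\{F(\hat\mu_z)\ge1/32\}$. Hence $\alpha\ge e^{1/(8\sigma)}/(C\beta N)$. So the spectral gap of polynomially many particles is exponentially small, while that of the minimizer is of order one.
\end{remark}

When the data cannot be interpolated, the minimizer may be strongly multimodal. The following simple case is covered by Corollary \ref{cor:action}.

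\begin{proposition}\label{prop:modes}
Let the $\omega_j$ be orthonormal, let $y_j=1$ for all $j$, and let $\varphi(h)=h^2e^{-h^2}$. If $p\sigma$ is small, then $\mu^*_\sigma$ has $2^p$ modes of equal mass and Poincar\'e constant at least $e^{c/(p\sigma)}$, with $c>0$ absolute. The cooling path has action at most $4/(p\sigma^2)$.
\end{proposition}

\begin{proof}
Under $\mu_t$, the coordinates $\langle x,\omega_j\rangle$ are independent with density $\gamma_u(h)\propto e^{u\varphi(h)-h^2/2}$, and the remaining coordinates are standard Gaussian. Here $u=u(t)$ solves $t=p\sigma u/(1-\int\varphi\gamma_u)$. The mean $\int\varphi\gamma_u$ increases with $u$ and lies in $[0,1/e]$. Hence $0\le\dot u\le1/(p\sigma)$ and $u(1)\ge1/(2p\sigma)$.

We have $(\log\gamma_u)'(h)=h\big(2u(1-h^2)e^{-h^2}-1\big)$. So $\gamma_u$ is unimodal on $[0,\infty)$, with mode $h_*\le1$. For large $u$ we have $h_*>0$, and $[-1/2,1/2]$ has mass at most $e^{-cu}$. A test function that changes only on this interval proves the first claim.

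The curve $u\mapsto\gamma_u$ solves the continuity equation with the odd velocity field given for $h\ge0$ by
\[
\frac1{\gamma_u(h)}\int_h^\infty\partial_u\gamma_u=-\frac1{\gamma_u(h)}\int_0^h\partial_u\gamma_u.
\]
Note that $|\partial_u\gamma_u|\le\gamma_u$. For $h\le h_*$ the second expression is at most $1$ in absolute value. For $h\ge h_*$ the first is at most $2$ in absolute value, because $\gamma_u$ decreases there and $(\log\gamma_u)'\le-1$ on $[1,\infty)$. Summing over the coordinates gives $|\dot\mu_t|^2\le4p\,\dot u^2\le4/(p\sigma^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ES}}\label{sec:ES}

\emph{Step 1. The law of two particles.} Fix $z_3,\dots,z_N$ and a point $o\in E$. Put
\[
\xi_x\coloneqq\delta_x-\delta_o,\qquad\mu\coloneqq\frac1N\Big(2\delta_o+\sum_{i\ge3}\delta_{z_i}\Big),\qquad V(x,y)\coloneqq NG\Big(\mu+\frac{\xi_x+\xi_y}N\Big).
\]
Let $\nu$ be the probability measure proportional to $e^{-V(\cdot,o)}\rho$. The conditional law of $(z_1,z_2)$ is proportional to $e^{-W(x,y)}\nu(\dd x)\nu(\dd y)$, where
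\begin{align*}
W(x,y)&\coloneqq V(x,y)-V(x,o)-V(o,y)+V(o,o)\\
&=\frac1N\int_0^1\!\!\int_0^1D^2G\Big(\mu+\frac{s\xi_x+t\xi_y}N\Big)[\xi_x,\xi_y]\,\dd s\,\dd t.
\end{align*}
The kernel $K(x,y)\coloneqq D^2G(\mu)[\xi_x,\xi_y]$ is positive semi-definite by Lemma \ref{lem:stability}. By regularity, $|W|\le\beta/N$ and $|W-K/N|\le\beta/N^2$. Since $|e^{-w}-1+w|\le w^2$ for $|w|\le1$,
\begin{equation}\label{eq:expansion}
|e^{-W}-1|\le\frac{2\beta}N,\qquad\Big|e^{-W}-1+\frac KN\Big|\le\frac{2\beta^2}{N^2}.
\end{equation}

The marginal of the pair law is proportional to $b\nu$, where $b(x)=\int e^{-W(x,y)}\nu(\dd y)$. We have $|b-1|\le2\beta/N\le1/2$. Let $R$ be the operator $Rh(x)=\EE[h(z_2)\mid z_1=x]$, acting on the centred square-integrable functions for this marginal. It is self-adjoint, with Rayleigh quotient
\[
\frac{\iint h(x)h(y)e^{-W(x,y)}\nu(\dd x)\nu(\dd y)}{\int h^2b\,\dd\nu}.
\]
Normalize $h$ by $\int h^2\dd\nu=1$, so that the denominator is at least $1/2$. As $\int hb\,\dd\nu=0$, we have $|\int h\,\dd\nu|\le2\beta/N$. By \eqref{eq:expansion} and the positivity of $K$, the numerator is at most
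\[
\Big(\int h\,\dd\nu\Big)^2+\frac{2\beta^2}{N^2}\le\frac{6\beta^2}{N^2},
\]
and it is at least $-2\beta/N$. Thus
\begin{equation}\label{eq:onesided}
-\frac{4\beta}N\le R\le\frac{12\beta^2}{N^2}.
\end{equation}
In particular, the operator norm of $R$ is less than $1$.

\emph{Step 2. Two conditional expectations.} Let $Q_if\coloneqq f-\int f\,\dd\nu_i$. In this step, norms and inner products refer to the pair law or to its marginal. If $f(x,y)$ is symmetric and has mean $c$, put $h\coloneqq(\mathrm{Id}+R)^{-1}(\EE[f\mid z_1=\cdot\,]-c)$. Then
\[
f(x,y)=c+h(x)+h(y)+f_\perp(x,y),
\]
where $f_\perp$ has conditional mean zero given either variable. Consequently
\[
Q_1f=h(x)-Rh(y)+f_\perp,\qquad Q_2f=h(y)-Rh(x)+f_\perp.
\]
Expanding the products gives
\[
\|Q_1f\|_2^2=\langle h,(\mathrm{Id}-R^2)h\rangle+\|f_\perp\|_2^2,\qquad
\langle Q_1f,Q_2f\rangle=-\langle h,R(\mathrm{Id}-R^2)h\rangle+\|f_\perp\|_2^2.
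\]
By \eqref{eq:onesided} and the spectral theorem,
\begin{equation}\label{eq:pair}
\langle Q_1f,Q_2f\rangle\ge-\frac{12\beta^2}{N^2}\|Q_1f\|_2^2,
\end{equation}
and if $f_\perp=0$ then also
\begin{equation}\label{eq:pairreverse}
\langle Q_1f,Q_2f\rangle\le\frac{4\beta}N\|Q_1f\|_2^2.
\end{equation}

\emph{Step 3. Summation over pairs.} Integrate over $z_3,\dots,z_N$. For symmetric $f$ on $E^N$, inequality \eqref{eq:pair} then holds in $L^2(M^N)$ for every pair $i\ne j$. The $Q_i$ are orthogonal projections, so $A\coloneqq\sum_iQ_i$ is bounded, self-adjoint and non-negative, with
\[
\langle f,Af\rangle=\sum_i\|Q_if\|_2^2=\sum_i\int\Var_{\nu_i}f\,\dd M^N.
\]
It preserves the subspace of symmetric functions, and on this subspace
\[
\|Af\|_2^2=\sum_i\|Q_if\|_2^2+\sum_{i\ne j}\langle Q_if,Q_jf\rangle\ge\Big(1-\frac{12\beta^2}N\Big)\langle f,Af\rangle.
\]
Hence its spectrum there does not meet $(0,1-12\beta^2/N)$. Its kernel consists of the constants, because $M^N$ is equivalent to a product measure. This proves \eqref{eq:ES}.

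For $f=\sum_i\psi(z_i)$ we have $f_\perp=0$ for every pair, so \eqref{eq:pairreverse} gives $\|Af\|_2^2\le(1+4\beta)\langle f,Af\rangle$. The Cauchy--Schwarz inequality $\langle f,Af\rangle^2\le\|Af\|_2^2\Var_{M^N}f$ now yields \eqref{eq:ESreverse}. \qed

\section{Proof of Theorem \ref{thm:transfer}}\label{sec:transfer}

Let $\Omega_i$ be the event that $\osc\log(\dd\nu_i/\dd\pi)\le\eta$. It depends only on the coordinates other than $z_i$. By Lemma \ref{lem:chaos}, $M^N(\Omega_i^c)\le q$.

\begin{proof}[Proof of Theorem \ref{thm:transfer} (1)]
On $\Omega_i$, the measure $\nu_i$ satisfies $\WPI(e^\eta\alpha,e^\eta\delta)$ by \eqref{eq:compare}. Off $\Omega_i$ we use $\Var_{\nu_i}f\le(\osc f)^2$. Therefore
\[
\sum_i\int\Var_{\nu_i}f\,\dd M^N\le e^\eta\alpha\,\cE^N(f)+N(e^\eta\delta+q)(\osc f)^2.
\]
Apply \eqref{eq:ES}, noting that $(1-12\beta^2/N)^{-1}\le(1-\eta^2/2)^{-1}\le e^\eta$ and $e^{2\eta}<8$.
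\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer} (2)]
Take $\eta=1$, so that $q\le e^{-11\beta}$. Both $\nu_i$ and $\pi$ lie between $e^{-\beta}\rho$ and $e^\beta\rho$. For $f=\sum_i\psi(z_i)$ it follows that
\[
\cE^N(f)\le N(e+qe^{2\beta})\cE_\pi(\psi)\le3N\cE_\pi(\psi)
\]
and
\[
\sum_i\int\Var_{\nu_i}f\,\dd M^N\ge\frac{N(1-q)}e\Var_\pi\psi\ge\frac N3\Var_\pi\psi.
\]
By \eqref{eq:ESreverse} and the assumed inequality for $M^N$,
\[
\frac N3\Var_\pi\psi\le5\beta\Var_{M^N}f\le5\beta\big(3\alpha N\cE_\pi(\psi)+\delta N^2(\osc\psi)^2\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:anneal}}

We prove one statement that covers both schemes. Let $(H_t)$ be any $\beta$-regular path on $E=\R^d\times\{1,\dots,n\}$. Denote its minimizers by $\pi_t$ and its particle Gibbs measures by $M^N_t$. For $z_i=(x_i,k_i)$, put
\[
V_t(z)\coloneqq NH_t(\hat\mu_z)+\sum_iU(x_i).
\]
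Let $P_t$ be the transition kernel, over time $T$, of the following process. The positions follow $\dd X=-\nabla_xV_t\,\dd s+\sqrt2\,\dd B$, and each label is redrawn at rate one from its conditional law under $M^N_t$. This process is reversible for $M^N_t$ and has Dirichlet form $\cE^N$. Let $\hat P_t$ be the kernel obtained by replacing the diffusion between rings with Euler steps of length at most $\tau$.

\begin{lemma}\label{lem:anneal}
Choose the parameters by \eqref{eq:params}. Suppose that $\nabla_xV_t$ is $3L$-Lipschitz for each $t$ and each choice of labels, and that $\pi_t$ satisfies $\WPI(\alpha,\delta)$ for $t\in(0,1]$. Then
\[
\big\|\pi_0^{\otimes N}\hat P_{1/m}\hat P_{2/m}\cdots\hat P_1-M^N_1\big\|\le\frac\varepsilon2.
\]
Moreover, the final law of the first particle is within $\varepsilon$ of $\pi_1$.
\end{lemma}

\begin{proof}
\emph{Step 1. Warm starts.} Fix $t=j/m$ and $t'=(j-1)/m$. Integration along segments shows that the oscillation of $H_t-H_{t'}$ on $\cP(E)$ is at most $\beta/m\le1/N$. The symmetric function $f_0\coloneqq\dd M^N_{t'}/\dd M^N_t$ therefore takes values in $[0,e]$.

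\emph{Step 2. Relaxation.} By Theorem \ref{thm:transfer} with $\eta=1$, the measure $M^N_t$ satisfies $\WPI(\alpha',\delta')$ with $\alpha'=e^2\alpha$ and $\delta'=8N(\delta+q)$. Let $f_s$ be the density at time $s$ of the exact process started from $M^N_{t'}$. It is symmetric and takes values in $[0,e]$. Its variance $v(s)$ under $M^N_t$ satisfies
\[
v'(s)=-2\cE^N(f_s)\le-\frac2{\alpha'}\big(v(s)-e^2\delta'\big).
\]
Thus
\begin{equation}\label{eq:decay}
4\|M^N_{t'}P_t-M^N_t\|^2\le v(T)\le e^2\big(e^{-2T/\alpha'}+\delta'\big).
\end{equation}
Put $r=N/\beta^2$, so that $r\ge C_0\beta/\varepsilon^2$. Then $q\le e^{-r/4}$ and $Nm^2/\varepsilon^2\le4r^{11}$. By \eqref{eq:params}, each of $e^{-2T/\alpha'}$, $N\delta$ and $Nq$ is an arbitrarily small multiple of $\varepsilon^2/m^2$ when $C_0$ is large. Hence $\|M^N_{t'}P_t-M^N_t\|\le\varepsilon/(4m)$.

\emph{Step 3. Discretization.} This is the usual Girsanov estimate \cite{Dalalyan}. Start the exact and the discretized processes from $M^N_t$, and condition on the clocks. Both the diffusion and each label update preserve $M^N_t$, so the exact process has this law at all times. Integration by parts gives $\int|\nabla_xV_t|^2\dd M^N_t\le3LdN$. If $\underline s$ is the last grid point before $s$, then
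\[
\EE|X_s-X_{\underline s}|^2\le6\tau^2LdN+4\tau dN\le6\tau dN.
\]
The two processes use the same label kernels. By the chain rule and Girsanov's theorem, the relative entropy of the exact path law with respect to the discretized one is at most
\[
\frac14\int_0^T(3L)^2\,\EE|X_s-X_{\underline s}|^2\,\dd s\le14L^2dNT\tau=\frac{14\varepsilon^2}{C_0m^2}.
\]
Since $f_0\le e$, Pinsker's inequality gives, for large $C_0$,
\[
\|M^N_{t'}\hat P_t-M^N_{t'}P_t\|\le e\int\|\hat P_t(z,\cdot)-P_t(z,\cdot)\|\,M^N_t(\dd z)\le\frac\varepsilon{4m}.
\]

\emph{Step 4. Conclusion.} We have shown that $\|M^N_{t'}\hat P_t-M^N_t\|\le\varepsilon/(2m)$. Markov kernels contract total variation, so the $m$ errors add. As $H_0$ is affine, $M^N_0=\pi_0^{\otimes N}$, and the first claim follows. By Lemma \ref{lem:chaos}, the first marginal of $M^N_1$ is within $\sqrt{\beta/(2N)}\le\varepsilon/2$ of $\pi_1$.
\end{proof}

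\begin{proof}[Proof of Theorem \ref{thm:anneal}]
Take $n=1$ and $H_t=G_t$. Then $\nabla_{x_i}V_t=\nabla_\mu G_t(\hat\mu_x)(x_i)+\nabla U(x_i)$, so $\hat P_t$ is one stage of \eqref{eq:ngd}. Since $\mathcal W_2^2(\hat\mu_x,\hat\mu_{x'})\le|x-x'|^2/N$, Assumption \ref{ass:lip} makes $\nabla V_t$ a $3L$-Lipschitz map. Lemma \ref{lem:anneal} gives the bound on $\Law(X^1)$.

By \eqref{eq:energyconc} with $r=\varepsilon/2$, the event $\{|G_1(\hat\mu_x)-G_1(\mu_1)|>\varepsilon\}$ has $M^N_1$-probability at most $2\exp(\beta-N\varepsilon^2/(2\beta^2))\le\varepsilon/2$. Together with Lemma \ref{lem:anneal}, this proves the second claim. The cost is $2Nm\lceil T/\tau\rceil\le\alpha^2L^2d(\beta/\varepsilon)^C$.
\end{proof}

\section{Tempered scheme}\label{sec:temper}

In this section we prove Theorem \ref{thm:temper}, Proposition \ref{prop:curves} and Corollary \ref{cor:action}. We take
\[
n=\lceil2\beta^2\rceil,\qquad a=\frac\varepsilon{8\beta^2}.
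\]
The parameters $N,m,T,\tau$ are given by \eqref{eq:params}, with $(\beta,\alpha,\varepsilon)$ replaced by
\[
\tilde\beta=C_1\beta n^3a^{-2},\qquad\tilde\alpha=10^3\alpha L\beta,\qquad\tilde\varepsilon=\frac\varepsilon{8n},
\]
where $C_1$ is a sufficiently large absolute constant.

\begin{proof}[Proof of Theorem \ref{thm:temper}]
\emph{Step 1. The path \eqref{eq:lift} is $\tilde\beta$-regular.} Write $t_k=\theta k/n$. The map $\Pi\mapsto(w_k+a)G_{t_k}(\bar\Pi_k)$ is the perspective of a convex function composed with an affine map. Hence $H_\theta$ is flat-convex, and $H_0$ is affine. Define
\[
\ell_t(\mu,x)\coloneqq G_t(\mu)+DG_t(\mu)[\delta_x-\mu].
\]
Up to an additive constant,
\begin{equation}\label{eq:liftderivative}
\frac{\delta H_\theta}{\delta\Pi}(\Pi,(x,k))=\ell_{t_k}(\bar\Pi_k,x)+8\beta\theta(w_k-1).
\end{equation}
The normalization $G_t(\delta_0)=0$ gives $|G_t|\le\beta$ and $|G_t-G_s|\le\beta|t-s|$. Therefore
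\begin{equation}\label{eq:ell}
|\ell_t-\ell_s|\le2\beta|t-s|,\qquad\ell_0(\mu,x)=G_0(\delta_x).
\end{equation}
As $0\le w_k\le n$, the right-hand side of \eqref{eq:liftderivative} is $C\beta n$-Lipschitz in $\theta$. For $j\le3$, the $j$-th derivative of $\Pi\mapsto\bar\Pi_k$ has norm at most $C(n/(w_k+a))^j$. By the chain rule, $D^jH_\theta$ has norm at most $C\beta n^ja^{1-j}$. This proves $\tilde\beta$-regularity.

Next fix the labels of the particles, let $N_k$ of them equal $k$, and let $\Pi$ be the empirical measure. If particle $i$ has label $k$, then
\[
\nabla_{x_i}\big(NH_\theta(\Pi)\big)=\nabla_\mu G_{t_k}(\bar\Pi_k)(x_i).
\]
So one stage of the tempered scheme is the kernel $\hat P_\theta$. Each particle with label $k$ has mass at most $1/N_k$ in $\bar\Pi_k$. Moving the positions from $x$ to $x'$ thus moves $\bar\Pi_k$ by at most $N_k^{-1}\sum_{i:k_i=k}|x_i-x_i'|^2$ in $\mathcal W_2^2$. As before, $\nabla_xV_\theta$ is $3L$-Lipschitz.

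\emph{Step 2. The minimizer follows the path.} Fix $\theta>0$. From now on, let $\Pi$ be the minimizer of $H_\theta+\KL(\cdot|\rho)$. By Lemma \ref{lem:stability} and \eqref{eq:liftderivative},
\begin{equation}\label{eq:slices}
\Pi_k=\frac1Z\exp\big(-\ell_{t_k}(\bar\Pi_k,\cdot)-8\beta\theta w_k\big)\rho,
\end{equation}
with $Z$ independent of $k$. Taking total masses, we obtain
\[
\log w_k+8\beta\theta w_k=-\log Z+\log\int e^{-\ell_{t_k}(\bar\Pi_k,x)}\rho(\dd x).
\]
By \eqref{eq:ell}, the right-hand side varies with $k$ by at most $4\beta\theta$. Hence $\max_kw_k-\min_kw_k\le1/2$. The $w_k$ average to $1$, so $1/2\le w_k\le3/2$.

Let $\Pi^k\coloneqq\Pi_k/w_k$ be the law of $x$ given the label $k$. Then $\|\Pi^k-\bar\Pi_k\|\le2a$. By \eqref{eq:slices}, the function
\[
\log\frac{\dd\Pi^k}{\dd\rho}+\frac{\delta G_{t_k}}{\delta\mu}(\Pi^k,\cdot)
\]
has oscillation at most $2\beta a$. Inequality \eqref{eq:stability} yields
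\begin{equation}\label{eq:sliceclose}
\osc\log\frac{\dd\Pi^k}{\dd\mu_{t_k}}\le4\beta^2a=\frac\varepsilon2.
\end{equation}
By \eqref{eq:pathlip}, $\mu_t$ is within a factor $e$ of $\mu_{t_k}$ for $t\in[t_{k-1},t_k]$. So the position marginal $\bar\pi\coloneqq n^{-1}\sum_kw_k\Pi^k$ is within a factor $2e^2<15$ of $\bar\mu_\theta$. If $\bar\mu_\theta$ satisfies $\WPI(\alpha,\delta)$, then $\bar\pi$ satisfies $\WPI(225\alpha,15\delta)$.

\emph{Step 3. A weak Poincar\'e inequality for $\Pi$.} Let $p_k(x)$ be the conditional probability of the label $k$ given $x$. Put $f_k=f(\cdot,k)$ and $\bar f=\sum_kp_kf_k$. From \eqref{eq:slices},
\[
\nabla\bar f=\sum_kp_k\nabla f_k-\sum_kp_k(f_k-\bar f)\nabla_\mu G_{t_k}(\bar\Pi_k).
\]
By \eqref{eq:gradbound} and the Cauchy--Schwarz inequality,
\[
|\nabla\bar f|^2\le2\sum_kp_k|\nabla f_k|^2+4L\beta\sum_kp_k(f_k-\bar f)^2.
\]
Hence $\cE_{\bar\pi}(\bar f)\le4L\beta\,\cE_\Pi(f)$. Since $\osc\bar f\le\osc f$,
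\[
\Var_\Pi f=\int(f-\bar f)^2\dd\Pi+\Var_{\bar\pi}\bar f\le(1+900\alpha L\beta)\,\cE_\Pi(f)+15\delta(\osc f)^2.
\]
Thus $\Pi$ satisfies $\WPI(\tilde\alpha,15\delta)$.

\emph{Step 4. Conclusion.} Both $\tilde\beta$ and $1/\tilde\varepsilon$ are bounded by a fixed power of $\beta/\varepsilon\ge3$. So for $\delta=(\varepsilon/\beta)^C$ with $C$ large, $15\delta$ is below the threshold that \eqref{eq:params} prescribes for $(\tilde\beta,\tilde\varepsilon)$. By Lemma \ref{lem:anneal}, the final law of $(X^1,K^1)$ is within $\tilde\varepsilon$ of the minimizer $\Pi$ at $\theta=1$.

The label $n$ has $\Pi$-probability at least $1/(2n)$. Therefore $\PP(K^1=n)\ge1/(4n)\ge1/(12\beta^2)$, and the conditional law of $X^1$ is within $4n\tilde\varepsilon=\varepsilon/2$ of $\Pi^n$. By \eqref{eq:sliceclose}, $\|\Pi^n-\mu^*_\sigma\|\le\varepsilon/2$.

The expected number of rings is $NmT$, and the expected number of Euler steps is at most $m(\lceil T/\tau\rceil+NT)$. A ring costs at most $n^2$ evaluations and a step costs $2N$. This gives the stated cost.
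\end{proof}

By \eqref{eq:pathlip}, we have $\mu_t\ge e^{-1}\mu_0$ for $t\le1/(2\beta^2)$. Such times make up a fraction at least $1/(2\beta^2)$ of $[0,\theta]$, so
\begin{equation}\label{eq:base}
\mu_0\le6\beta^2\bar\mu_\theta.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:curves}]
Let $f$ be smooth and bounded, and put $c=\int f\,\dd\mu_0$. On $\Omega$,
\[
(f(Z_1)-c)^2\le2\cA\int_0^1|\nabla f(Z_s)|^2\dd s+2(f(Z_0)-c)^2.
\]
Off $\Omega$, the left-hand side is at most $(\osc f)^2$. Taking expectations gives
\[
\Var_{\bar\mu_\theta}f\le2\Gamma\cA\,\cE_{\bar\mu_\theta}(f)+2\Gamma\alpha_0\,\cE_{\mu_0}(f)+\delta(\osc f)^2,
\]
and \eqref{eq:base} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:action}]
In case (3), \eqref{eq:compare} and \eqref{eq:base} show that $\bar\mu_\theta$ satisfies $\WPI(6\beta^2\Gamma\alpha_0,0)$. Case (1) is case (2) with one component and $\Gamma=1$.

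In case (2), the superposition principle \cite[Theorems 8.2.1 and 8.3.1]{AGS} gives random absolutely continuous curves $Y^j$ with $Y^j_t\sim\nu^j_t$ and $\EE\int_0^1|\dot Y^j_t|^2\dd t\le\cA$. Independently of them, draw $S$ uniformly from $[0,\theta]$, and then draw $J$ with probabilities $c_j(S)$. Put $Z_s\coloneqq Y^J_{\theta s\wedge S}$ and $\bar\nu_\theta\coloneqq\theta^{-1}\int_0^\theta\nu_t\,\dd t$. Then
\[
\Law(Z_1)=\bar\nu_\theta,\qquad\Law(Z_0)\le\Gamma\nu_0,\qquad\Law(Z_s)\le\Gamma\nu_{\theta s}+\bar\nu_\theta.
\]
The last bound follows by treating $S\ge\theta s$ and $S<\theta s$ separately.

Now reweight the probability measure by $(\dd\bar\mu_\theta/\dd\bar\nu_\theta)(Z_1)\le\Gamma$. Under the new measure $Z_1\sim\bar\mu_\theta$, the two density bounds of Proposition \ref{prop:curves} hold with $2\Gamma^3$, and the expected action is at most $\Gamma\cA$. By Markov's inequality, $\bar\mu_\theta$ satisfies
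\[
\WPI\big(4\Gamma^3(\Gamma\cA/\delta+6\beta^2\alpha_0),\delta\big)\quad\text{for every }\delta>0.
\]
In all three cases it remains to apply Theorem \ref{thm:temper}.
\end{proof}

\section{Additional lemmas}

\begin{lemma}[The minimizer and its stability]\label{lem:stability}
Let $G$ be $\beta$-regular. Then $D^2G(\mu)[\xi,\xi]\ge0$ for all $\mu$ and all $\xi$ of mass zero. The functional $G+\KL(\cdot|\rho)$ has a unique minimizer $\pi$, and $\pi\propto e^{-g_\pi}\rho$. If $\log(\dd\nu/\dd\rho)$ is bounded, then
\begin{equation}\label{eq:stability}
\osc\log\frac{\dd\nu}{\dd\pi}\le2\beta\osc\Big(\log\frac{\dd\nu}{\dd\rho}+g_\nu\Big).
\end{equation}
In particular, along a $\beta$-regular path,
\begin{equation}\label{eq:pathlip}
\Big|\log\frac{\dd\mu_s}{\dd\mu_t}\Big|\le2\beta^2|t-s|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi\ne0$. From $(1-s)\mu+s|\xi|/|\xi|(E)$ one can move in both directions $\pm\xi$, so convexity gives $D^2G[\xi,\xi]\ge0$ at this measure. Letting $s\to0$ proves the first claim.

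The functional $G$ is bounded. It is weakly lower semi-continuous, being the supremum of its tangent functionals. The relative entropy is strictly convex and has compact sublevel sets, so there is a unique minimizer $\pi$. Let $\pi'\propto e^{-g_\pi}\rho$. Minimality along the segment from $\pi$ to $\pi'$ and convexity of the entropy give
\[
0\le\int g_\pi\,\dd(\pi'-\pi)+\KL(\pi'|\rho)-\KL(\pi|\rho)=-\KL(\pi|\pi').
\]
Hence $\pi=\pi'$.

Put $r=\log(\dd\nu/\dd\rho)+g_\nu$. Up to a constant, $r=\log(\dd\nu/\dd\pi)+g_\nu-g_\pi$. Integrate this identity against $\nu-\pi$. Convexity gives $\int(g_\nu-g_\pi)\,\dd(\nu-\pi)\ge0$, so by Pinsker's inequality
\[
4\|\nu-\pi\|^2\le\KL(\nu|\pi)+\KL(\pi|\nu)\le\|\nu-\pi\|\osc r.
\]
Thus $\osc(g_\nu-g_\pi)\le\beta\|\nu-\pi\|\le(\beta/4)\osc r$, which implies \eqref{eq:stability}. For \eqref{eq:pathlip}, take $G=G_t$ and $\nu=\mu_s$, for which $\osc r\le\beta|t-s|$.
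\end{proof}

\begin{lemma}[Concentration of the particle field]\label{lem:chaos}
Let $G$ be $\beta$-regular. Then $M^N\le e^\beta\pi^{\otimes N}$, and the first marginal of $M^N$ is within $\sqrt{\beta/(2N)}$ of $\pi$. For $r>0$,
\begin{equation}\label{eq:energyconc}
M^N\Big(|G(\hat\mu_z)-G(\pi)|>\frac\beta N+r\Big)\le2e^{\beta-2Nr^2/\beta^2}.
\end{equation}
If $\eta\in(0,1]$ and $N\ge24\beta^2/\eta^2$, then
\[
M^N\Big(\osc\log\frac{\dd\nu_i}{\dd\pi}>\eta\Big)\le e^{\beta-\eta^2N/(2\beta^2)}.
\]
\end{lemma}

\begin{proof}
Define
\[
B(z)\coloneqq G(\hat\mu_z)-G(\pi)-\int g_\pi\,\dd(\hat\mu_z-\pi),\qquad S(z)\coloneqq\int(g_{\hat\mu_z}-g_\pi)\,\dd(\hat\mu_z-\pi).
\]
By convexity, $0\le B\le S$. Let $\EE$ denote expectation under $\pi^{\otimes N}$. By symmetry,
\[
\EE S=\EE\,DG(\hat\mu_z)[\delta_{z_1}-\pi].
\]
Replace $z_1$ by an independent copy inside $\hat\mu_z$. This changes the integrand by at most $\beta/N$ and makes its mean zero. Hence $\EE B\le\EE S\le\beta/N$.

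Since $\pi\propto e^{-g_\pi}\rho$, we have $M^N=e^{-NB}\pi^{\otimes N}/\EE e^{-NB}$. Jensen's inequality gives $\EE e^{-NB}\ge e^{-\beta}$, so $M^N\le e^\beta\pi^{\otimes N}$. In particular $\KL(M^N|\pi^{\otimes N})\le\beta$. The bound on the marginal follows from superadditivity of the relative entropy and Pinsker's inequality.

We now use McDiarmid's inequality. If a function of $N$ independent variables changes by at most $\beta/N$ when one variable is changed, then it exceeds its mean by $r$ with probability at most $e^{-2Nr^2/\beta^2}$. This applies to $\pm G(\hat\mu_z)$. Since $\EE G(\hat\mu_z)-G(\pi)=\EE B\in[0,\beta/N]$, we obtain \eqref{eq:energyconc}.

It also applies to $h(z)\coloneqq\osc(g_{\hat\mu_z}-g_\pi)$. To bound the mean of $h$, consider the positive semi-definite form
\[
\bar K\coloneqq\int_0^1D^2G\big(\pi+s(\hat\mu_z-\pi)\big)\,\dd s.
\]
By the Cauchy--Schwarz inequality,
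\[
h(z)^2=\sup_{x,y}\bar K[\hat\mu_z-\pi,\delta_x-\delta_y]^2\le\beta\,\bar K[\hat\mu_z-\pi,\hat\mu_z-\pi]=\beta S(z).
\]
Hence $\EE h\le\beta/\sqrt N\le\eta/4$.

Finally, the difference between the values of $\log(\dd\nu_i/\dd\rho)$ at $x$ and at $y$ is an average of $-DG(\mu)[\delta_x-\delta_y]$ over measures $\mu$ with $\|\mu-\hat\mu_z\|\le1/N$. Therefore
\[
\osc\log\frac{\dd\nu_i}{\dd\pi}\le h(z)+\frac\beta N\le h(z)+\frac\eta4.
\]
McDiarmid's inequality with $r=\eta/2$ and the bound $M^N\le e^\beta\pi^{\otimes N}$ give the last claim.
\end{proof}

\end{document}
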